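# Joint Trust Region Optimality in Tabular Cooperative Markov Games, with Sample Complexity Independent of the Number of Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential trust region methods for cooperative multi-agent reinforcement learning (MARL) improve the joint policy monotonically. However, they stop at a Nash equilibrium, which agents moving together may still improve greatly. We ask what it costs to learn a policy that is $\varepsilon$-optimal over its whole *joint* trust region, where all agents may move at once. For tabular, fully observed games with rewards in $[0,1]$, we prove that the number of rollouts need not depend on the number of agents. No concavity, symmetry or value decomposition is assumed.

At a fixed discount, and up to a polynomial in the number of states, the costs are as follows.

- Optimality over a Hellinger or KL region of radius $L$, among policies that respect the learned exploration floor in $[\eta/2,\eta]$, takes $(L/\eta\varepsilon)^{O(L+\log(1/\varepsilon))}$ rollouts.
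- Without the floor restriction, it takes $\exp\tilde O(L/\varepsilon)$ rollouts.
- Optimality against all coalitions of $k$ agents with $A$ actions each takes $(kA/\varepsilon)^{O(k)}$ rollouts.

For small $\varepsilon$, the first exponent is optimal for Hellinger regions up to a factor $\log\log(1/\varepsilon)$ when $\eta=\varepsilon$ and $2\le L\le1/(5\varepsilon)$. The last is optimal up to a constant when $3\le k\le A/\varepsilon$. Agents exchange no messages, although the first bound uses a common random seed and is not computationally efficient. With state resets, the learned policy also improves monotonically with high probability.

## 1 Introduction

Trust region learning (Kakade and Langford, 2002; Schulman et al., 2015) repeatedly looks for a better policy in a neighbourhood of the current one. Its natural end point is a policy that nothing in this neighbourhood improves.

Kuba et al. (2022) carried the method over to cooperative MARL. They decomposed the joint advantage into individual terms and let the agents update one after another. The resulting policy iteration, on which HATRPO and HAPPO are based, improves monotonically, and its limit points are Nash equilibria.

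A Nash equilibrium, however, is only optimal against one agent at a time. It can fail to be optimal against two agents, or against a small shift of the entire team. Closing this gap appears expensive. With $n$ agents there are about $n^k$ coalitions of size $k$, and the joint trust region has dimension at least $n$. Indeed, Proposition 1 shows that finding an improvement inside that region can take $\Omega(n)$ samples.

In this paper, we show that a policy which is optimal over its joint trust region can nevertheless be learned at a cost independent of $n$. The argument has two parts.

- **Mean-preserving proposals.** Each agent privately draws a new policy whose expectation is its old one. Such a proposal can lie far outside the trust region. Yet every improvement inside the region makes it succeed with a probability that does not depend on $n$.
- **A sketch of the trust region.** The agents hash their actions into cells whose number does not depend on $n$, and learn the advantage as a polynomial in one variable per cell. This reduces the dependence on $1/\varepsilon$ from exponential to quasi-polynomial. We also prove that polynomial dependence is impossible in the Hellinger regime stated above.

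## 2 Preliminaries

We first fix the model, then define the two notions of joint optimality, and then explain why existing updates do not reach them cheaply.

### 2.1 Problem Formulation and Notation

A cooperative Markov game has $n$ agents, $S$ states, a transition kernel $P$, a common reward $r\in[0,1]$, a discount $\gamma\in[0,1)$ and an initial distribution $\rho^0$. Agent $i$ has $A_i$ actions, where $2\le A_i\le A$. Joint policies $\pi$ are stationary and are products over agents. We normalise values to $[0,1]$:

$$V_\pi(s)=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^tr_t\ \Big|\ s_0=s\Big],\qquad J(\pi)=\mathbb E_{s\sim\rho^0}V_\pi(s).$$

Let $Q_\pi(s,\mathbf a)=(1-\gamma)r(s,\mathbf a)+\gamma\sum_{s'}P(s'|s,\mathbf a)V_\pi(s')$. For a product distribution $p=(p_1,\dots,p_n)$ and the current policy $\pi$, put

$$F_s(p)=\mathbb E_{\mathbf a\sim p}\,Q_\pi(s,\mathbf a)\in[0,1].$$

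A *rollout* ends after each step with probability $1-\gamma$. Its *score* is the last reward. A rollout from $s$ that draws its first action from $p$ and then follows $\pi$ has expected score $F_s(p)$. Rollouts may be reset to any state until Theorem 3, which removes this assumption.

Each agent sees the states, the rewards, the end of each rollout, and its own actions. We call $p$ *$\zeta$-soft* if $p_i(a)\ge\zeta$ for all $i$ and $a$, and write $\mathbf 1_a$ for a point mass. Constants in $O(\cdot)$ are absolute. The notation $\tilde O$ hides logarithmic factors, none of which involves $n$.

### 2.2 Trust Regions for Joint Policies

The squared Hellinger distance is $h^2(p_i,\bar p_i)=\sum_a\big(\sqrt{p_i(a)}-\sqrt{\bar p_i(a)}\big)^2$. It is at most $2$ and is convex in each argument. It is also at most the KL-divergence in either direction. For product distributions,

$$|F_s(p)-F_s(\bar p)|\le \mathrm{TV}(p,\bar p)\le\Big(\sum_i h^2(p_i,\bar p_i)\Big)^{1/2}.\tag{1}$$

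**Definition 1.** Given sets $\mathfrak B_s$ of product distributions, $\pi$ is *$\varepsilon$-optimal over $\mathfrak B$* if $J(\bar\pi)\le J(\pi)+\varepsilon$ whenever $\bar\pi(\cdot|s)\in\mathfrak B_s$ for all $s$. We use two cases, writing $p=\pi(\cdot|s)$.

- *$(\varepsilon,k)$-coalition optimality.* The set $\mathfrak B_s$ consists of all $\bar p$ that differ from $p$ for at most $k$ agents.
- *$(\varepsilon,L)$-trust-region optimality at softness $(\zeta_s)$.* Here $p$ is $\zeta_s$-soft, and $\mathfrak B_s$ consists of all $\zeta_s$-soft $\bar p$ with $\sum_i h^2(p_i,\bar p_i)\le L$.

The first notion with $k=1$ already implies an $\varepsilon$-Nash equilibrium. The second covers every equally soft policy with $\mathrm D^{\max}_{\rm KL}(\pi,\bar\pi)\le L$. Soft policy spaces are also the setting of Kuba et al. (2022, Assumption 1). Taking $\zeta_s=0$ removes the restriction.

### 2.3 Limitations of Existing Trust Region Updates

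Sequential updates can stop at a poor equilibrium. If two agents earn $1$ for $(1,1)$, $0.01$ for $(0,0)$, and nothing otherwise, then $(0,0)$ is a strict Nash equilibrium. The obvious remedy is to optimise over the joint trust region directly, but its cost grows with the team.

**Proposition 1.** *Consider one state, $\gamma=0$, actions $\pm1$, and reward $\mathbb 1\{\langle v,\mathbf a\rangle>0\}$ for an unknown $v\in\{\pm1\}^n$. For large $n$, the Hellinger region of radius $1$ around the uniform policy contains a policy of value at least $0.8$. A learner that, for every $v$, finds a policy in this region of value at least $0.6$ with probability at least $1/2$ needs at least $n/200$ rollouts.*

The proof is in Appendix A. In this game no fixed number of agents can noticeably improve the uniform policy as $n\to\infty$. Trust-region optimality therefore does not follow from coalition optimality. The proposition also shows that a method whose cost is independent of $n$ cannot rely on solving the trust region subproblem.

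## 3 Joint Trust Region Learning

Subsection 3.1 presents a policy iteration procedure built on random proposals, and Subsection 3.2 states its sample complexity. Throughout, $\varepsilon\le1/2$, $L\ge1$, and $\beta\in(0,1)$ is a failure probability. We set

$$\xi=(1-\gamma)\varepsilon,\qquad T=\lceil4/\xi\rceil.$$

### 3.1 Policy Iteration with Mean-Preserving Proposals

In the decomposition of Kuba et al. (2022), an agent that keeps its policy contributes zero expected advantage. The same is true of an agent that keeps its policy only on average.

**Lemma 1 (Mean-Preserving Proposals).**

1. *If $p'_1,\dots,p'_n$ are independent random distributions with means $\bar p_i$, then $\mathbb E F_s(p')=F_s(\bar p)$.*
2. *For any random $p'$ and any event $\mathcal E$ with $\mathbb E[F_s(p')\mid\mathcal E]\ge V_\pi(s)+3\xi/4$,*
$$\Pr\big(F_s(p')\ge V_\pi(s)+\xi/2\big)\ge\Pr(\mathcal E)\,\xi/4 .$$

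The proof is in Appendix B. The lemma means that we never need to identify the agents who should move. If they happen to draw the right proposals, the moves of all other agents cost nothing in expectation, however many there are.

**Definition 2.** A *proposal routine* is given the current policy $\pi$, a state $s$, and the number $t\le T$ of earlier updates at $s$. It uses at most $N_0$ rollouts and returns a random product distribution $p'$. It has *power $q$ against $\mathfrak B$* if

$$\sup_{\bar p\in\mathfrak B_s}F_s(\bar p)>V_\pi(s)+\xi\quad\Longrightarrow\quad\Pr\big(F_s(p')\ge V_\pi(s)+\xi/2\big)\ge q .$$

Given such a routine, set

$$M=\Big\lceil\tfrac1q\log\tfrac{2S(ST+1)}{\beta}\Big\rceil,\qquad U=S(ST+1)M,\qquad m=\Big\lceil\tfrac{128}{\xi^2}\log\tfrac{4U}\beta\Big\rceil .$$

**Algorithm 1 (Propose and Test).**

1. Initialise $\pi$ as the routine prescribes, and set all counters $t_s=0$.
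2. For each state $s$ in turn, repeat the following $M$ times.
   - Call the routine to obtain $p'$.
   - Estimate $F_s(p')-V_\pi(s)$ by the mean score difference in $m$ pairs of rollouts from $s$.
   - If the estimate is at least $3\xi/8$, set $\pi(\cdot|s)=p'$, increment $t_s$, and restart step 2. Abort if $t_s>T$.
3. When step 2 finishes without an update, return $\pi$.

Every decision depends only on the public scores. Each agent therefore stores only its own parts of $\pi$ and $p'$.

### 3.2 Theoretical Analysis

**Theorem 1.** *Suppose the routine has power $q$ against $\mathfrak B$. Algorithm 1 uses at most $U(2m+N_0)$ rollouts with resets. With probability at least $1-\beta$, no update decreases $V_\pi$ at any state, and the output is $\varepsilon$-optimal over $\mathfrak B$.*

The proof is in Appendix B. Substituting the three routines of Section 4 gives our main result.

**Theorem 2.** *In every game of Subsection 2.1, with resets and for any number of agents, Algorithm 1 achieves each of the following with probability at least $1-\beta$, and improves monotonically while doing so.*

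*(a) It finds an $(\varepsilon,k)$-coalition optimal policy in $\tilde O\big(S^2\xi^{-4}(48kA/\xi^2)^k\big)$ rollouts.*

*(b) Given $0<\eta\le1/(2A)$ and a common random seed, it finds an $(\varepsilon,L)$-trust-region optimal policy at some softness $\zeta_s\in[\eta/2,\eta]$ in $\tilde O(S^2)\,e^{O(\Gamma)}$ rollouts, where*

$$\Gamma=\Big(L+\log\frac1\xi\Big)\log\frac L{\eta\xi}.$$

*(c) It finds an $(\varepsilon,L)$-trust-region optimal policy at softness $0$ in*

$$\tilde O(S^2)\exp O\Big(\big(L+\log\tfrac1\xi\big)\big(\log A+\tfrac1\xi\log\tfrac L\xi\big)\Big)$$

*rollouts.*

Resets can be removed without any assumption on state coverage.

**Theorem 3.** *If all rollouts must start from $\rho^0$, the optimality guarantees of Theorem 2 can be achieved with $2\varepsilon$ in place of $\varepsilon$, using $\tilde O(S^2/\varepsilon)$ times as many rollouts.*

The proof is in Appendix B. This version explores optimistically, and we do not claim that it improves the true return monotonically.

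## 4 Proposal Routines

The first two routines use one operation. The *$\zeta$-vertex with centre $z$* gives probability $\zeta$ to each action other than $z$. To *round* a $\zeta$-soft $p_i$ *at level $\zeta$*, draw the $\zeta$-vertex with centre $a$ with probability

$$\frac{p_i(a)-\zeta}{1-A_i\zeta}.$$

The result has mean $p_i$. Agents always round independently.

Let $\delta=\eta/(4(T+1))$, so that $\eta\xi/24\le\delta\le\eta/36$. Both routines start from arbitrary $\eta$-vertices. After $t$ updates at $s$, the components of $p=\pi(\cdot|s)$ are $\zeta$-vertices with $\zeta=\eta-2t\delta\ge\eta/2$.

### 4.1 Rounding

Take $\eta=\xi/(4kA)$, and let $p'$ be the rounding of $p$ at level $\zeta-2\delta$. Each agent thus changes its preferred action with small probability, and compensates by exploring slightly less.

**Proposition 2.** *This routine has $N_0=0$ and power $\frac\xi4\big(\frac{\xi^2}{48kA}\big)^k$ against coalitions of size $k$.*

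The proof is in Appendix C. The total computation is linear in $n$, although the guarantee covers all $\binom nk$ coalitions.

### 4.2 Sketching

A deviation in the trust region combines a few large moves with arbitrarily many small ones. We guess the large moves by rounding, and learn the small ones from a sketch.

For a product $p$ of vertices with centres $z_i$, a *pair* is $u=(i,a)$ with $a\ne z_i$. For a vector $x$ indexed by pairs, define

$$p[x]_i=p_i+\sum_{a\ne z_i}x_{ia}(\mathbf 1_a-\mathbf 1_{z_i}).$$

Let $\tau=\eta/8$, $D=\lceil C_1(L+\log(1/\xi))\rceil$ and $d=\lceil e^{C_2\Gamma}\rceil$, where first $C_1$ and then $C_2$ are large absolute constants. Define

$$\mathcal W=\Big\{w\in\mathbb R^d:\ \sum_jw_j=0,\ \ -\delta\le w_j\le\tau,\ \ \|w\|^2\le160L\eta\Big\},$$

$$\ell_w(c)=\sum_{H\subseteq[d],\,|H|\le D}\ \prod_{j\in H}\frac{w_jc_j}{\tau^2}.$$

The routine has five steps.

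1. Round $p$ at level $\zeta-\delta$ to obtain $p^1$.
2. For each of its pairs $u$ in $p^1$, an agent draws an independent uniform cell $j(u)\in[d]$. Let $\phi_u\in\mathbb R^d$ have entries $\mathbb 1\{j(u)=j\}-1/d$. For $w\in\mathbb R^d$, write $p^1_w=p^1[(\langle\phi_u,w\rangle)_u]$.
3. Run $N_0=d^5$ rollouts from $s$. In rollout $l$, draw $c^l$ uniformly from $\{\pm\tau\}^d$ with the common seed, take the first action from $p^1_{c^l}$, and then follow $\pi$. Record the score $X_l$.
4. With a fixed rule for ties, let $\hat w\in\mathcal W$ maximise
$$\hat\Phi(w)=\frac1{N_0}\sum_lX_l\,\mathrm{clip}_{[-d,d]}\big(\ell_w(c^l)\big).$$
5. Round $p^1_{\hat w}$ at level $\zeta-2\delta$ to obtain $p'$.

These are valid policies. In step 3, $|\langle\phi_u,c^l\rangle|\le\eta/4$, so every centre keeps probability at least $3/8$ and every other action at least $\eta/4$. For $w\in\mathcal W$ we have $\langle\phi_u,w\rangle=w_{j(u)}$, so $p^1_w$ is $(\zeta-2\delta)$-soft.

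**Proposition 3.** *For $\eta\le1/(2A)$, this routine has $N_0=e^{O(\Gamma)}$ and power $\delta^D\xi/4=e^{-O(\Gamma)}$ against the $\zeta$-soft trust region of radius $L$.*

The proof is in Appendix D. Step 4 is a non-concave problem whose size does not depend on $n$. We do not claim that it can be solved efficiently.

### 4.3 Contraction

To allow deviations that remove exploration, start from the uniform policy and put $\theta=\xi^2/(16L)$. Each agent draws $z_i\sim p_i$ and proposes $p_i'=\theta p_i+(1-\theta)\mathbf 1_{z_i}$.

**Proposition 4.** *Let $\Lambda=\log A+T\log(1/\theta)$. This routine has $N_0=0$ and power $(\xi/4)^{1+\Lambda}e^{-9L\Lambda}$ against the trust region of radius $L$ at softness $0$.*

The proof is in Appendix C.

### 4.4 Related Work

Finite-time results for cooperative and potential Markov games mostly concern Nash equilibria. Song et al. (2022) use $\tilde O(S\sum_iA_i/\varepsilon^3)$ episodes, up to horizon factors. The bounds of Leonardos et al. (2022) and Ding et al. (2022) are also polynomial in $n$. With exact values, Alatur et al. (2024) obtain an iteration count proportional to $\sqrt n$. Anand and Karmarkar (2026) exploit mean-field structure. Our subject is joint deviations, and we have not optimised the case $k=1$. We know of no earlier bound independent of $n$ for joint trust regions, or for coalitions with $k\ge2$, in general cooperative games.

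Poor equilibria have motivated entropy regularisation (Liu et al., 2024), policies conditioned on other agents' actions (Zhao et al., 2023), and agent chaining (Matsunaga et al., 2026). Coalition stability goes back to Aumann (1959), and appears in distributed optimisation as $k$-optimality (Pearce and Tambe, 2007). Accepting a trial according to the common payoff is the principle of Marden et al. (2009), whose guarantees are asymptotic.

Several of our tools have earlier sources. The contraction step has the form of the reward–inaction update of Narendra and Wheeler (1983). Writing a measure as an average of more concentrated ones is the idea behind stochastic localisation (Eldan, 2013). The sketch combines hashing (Charikar et al., 2002) with low-degree estimation (Linial et al., 1993). Random embeddings are used in black-box optimisation by Wang et al. (2016) and Nayebi et al. (2019), who assume a low effective dimension; we assume only bounded rewards. Theorem 3 uses the known-state method of Kearns and Singh (2002) and Brafman and Tennenholtz (2002), with a policy cover as in Daskalakis et al. (2023).

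## 5 Lower Bounds

The following bounds hold in one-state games with $\gamma=0$ and deterministic rewards. They apply to any learner, centralised or not, that succeeds with probability at least $1/2$ in every such game.

**Theorem 4.**

*(a) For $\varepsilon\le1/100$, finding an $(\varepsilon,k)$-coalition optimal policy requires at least*

$$\frac12\Big(\frac{A-1}{8\sqrt\varepsilon}\Big)^k-\frac1\varepsilon$$

*rollouts.*

*(b) Let $\varepsilon$ be sufficiently small, $A=2$, and $2\le L\le1/(5\varepsilon)$. Finding an $(\varepsilon,L)$-trust-region optimal policy, at any softness $\zeta\le\varepsilon$ of the learner's choice, requires*

$$\exp\Omega\Big(\Big(L+\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)\log\frac1\varepsilon\Big)$$

*rollouts.*

The proof is in Appendix E. For small $\varepsilon$ and $3\le k\le A/\varepsilon$, the complexity of coalition optimality in one-state games with $\gamma=0$ is therefore $(A/\varepsilon)^{\Theta(k)}$. Part (b) matches the exponent of Theorem 2(b) with $\eta=\varepsilon$ up to the $\log\log$ factor. It matches up to a constant once $L\ge\log(1/\varepsilon)$.

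## 6 Conclusion

In tabular cooperative games with bounded rewards, a team can learn a policy that is nearly optimal over its joint trust region. The cost depends on the radius of the region and not on the size of the team. Three questions remain open: whether the $\log\log$ gap can be closed, whether the exponential dependence on $1/\varepsilon$ at softness $0$ is necessary, and whether the sketching step can be made computationally efficient.

## Appendix A. Proof of Proposition 1

All concentration inequalities used in the appendices can be found in Boucheron et al. (2013).

Let $\mu_i$ be the mean action of agent $i$. Its squared Hellinger distance from uniform lies between $\mu_i^2/4$ and $\mu_i^2$. Hence $\|\mu\|^2\le4$ throughout the region.

By the Berry–Esseen theorem, the value of such a policy is within $O(n^{-1/2})$ of the standard normal distribution function at $\langle v,\mu\rangle/\sqrt{n-\|\mu\|^2}$. For large $n$, the choice $\mu=v/\sqrt n$ therefore has value at least $0.8$, and value $0.6$ requires $\langle v,\mu\rangle\ge\sqrt n/5$.

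Draw $v$ uniformly. For a fixed $\mu$ in the region, Hoeffding's inequality bounds the probability of this last event by $e^{-n/200}$. With its coins fixed, a learner that sees $N$ binary scores has at most $2^N$ possible outputs. Thus $2^Ne^{-n/200}\ge1/2$, which gives $N\ge n/200$ for large $n$. ∎

## Appendix B. Analysis of Algorithm 1

### B.1 Proof of Lemma 1

The function $F_s$ is affine in each $p_i$, which gives part 1. For part 2, let $Y=F_s(p')-V_\pi(s)\le1$. Then

$$3\xi/4\le\mathbb E[Y\mid\mathcal E]\le\Pr(Y\ge\xi/2\mid\mathcal E)+\xi/2.\qquad∎$$

### B.2 Proof of Theorem 1

Step 2 starts at most $ST+1$ times. There are therefore at most $U$ tests, which gives the rollout bound.

By Hoeffding's inequality, a test errs by more than $\xi/8$ with conditional probability at most $2e^{-m\xi^2/128}$. At a state where some $\bar p\in\mathfrak B_s$ has advantage above $\xi$, all $M$ proposals have advantage below $\xi/2$ with probability at most $e^{-qM}$. By a union bound, neither failure ever occurs, with probability at least $1-\beta$. We work on this event.

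An accepted proposal has advantage at least $\xi/4$. Let $\pi'$ be the updated policy, $P_{\pi'}$ its transition matrix, and $g(s)=F_s(\pi'(\cdot|s))-V_\pi(s)\ge0$. The Bellman equations give

$$V_{\pi'}-V_\pi=\sum_{t\ge0}\gamma^tP_{\pi'}^t\,g.\tag{2}$$

So no value decreases, and the value of the updated state rises by at least $\xi/4$. Each state is updated at most $T$ times, and the algorithm does not abort.

Every proposal with advantage at least $\xi/2$ is accepted. At termination, therefore, $F_s(\bar p)-V_\pi(s)\le\xi$ for all $s$ and all $\bar p\in\mathfrak B_s$. Identity (2) holds for any second policy. Applied to $\bar\pi$, it gives $V_{\bar\pi}-V_\pi\le\xi/(1-\gamma)=\varepsilon$. ∎

### B.3 Proof of Theorem 3

The team maintains a set $\mathcal K$ of known states, initially empty. For each $s\in\mathcal K$, it stores a policy whose rollout from $\rho^0$ visits $s$ with probability at least $\varepsilon/(2S)$. Termination is memoryless, so repeating that policy until it visits $s$ simulates a reset. With high probability, every reset takes $\tilde O(S/\varepsilon)$ attempts.

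In each phase, run Algorithm 1 afresh on the game in which states outside $\mathcal K$ are absorbing with reward $1$. To simulate this game, give score $1$ to any rollout that leaves $\mathcal K$. States outside $\mathcal K$ need no tests, because all advantages there vanish. Let $\pi$ be the output, and let $J^+$ be the return of this game.

Next, for each $s\notin\mathcal K$, estimate to within $\varepsilon/(4S)$ the probability that a rollout of $\pi$ visits $s$. If some estimate is at least $3\varepsilon/(4S)$, add that state to $\mathcal K$ with policy $\pi$ and begin a new phase.

Otherwise, $\pi$ visits a state outside $\mathcal K$ with probability at most $\varepsilon$. Rollouts in the two games agree until such a visit. Hence every admissible $\bar\pi$ satisfies

$$J(\bar\pi)\le J^+(\bar\pi)\le J^+(\pi)+\varepsilon\le J(\pi)+2\varepsilon .$$

There are at most $S+1$ phases. Dividing the failure probability among the phases, resets and estimates changes only logarithmic factors. ∎

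## Appendix C. Analysis of Rounding and Contraction

### C.1 Proof of Proposition 2

Suppose a coalition of at most $k$ agents has a deviation with advantage above $\xi$. Since $F_s$ is affine in each agent's policy, we may take this deviation to be deterministic.

Let $\mathcal E$ be the event that each member draws the vertex centred at its deviating action. Then $\Pr(\mathcal E)\ge(2\delta)^k\ge(\xi^2/(48kA))^k$.

Given $\mathcal E$, the other agents remain independent with means $p_i$. The coalition's vertices are within total variation $kA\eta=\xi/4$ of the deviation. The conditional expected advantage is thus at least $3\xi/4$, and Lemma 1 applies. ∎

### C.2 Proof of Proposition 4

After at most $T$ updates, every probability in $p$ is at least $e^{-\Lambda}$. Let $\bar p$ lie in the region and have advantage above $\xi$. Let $E$ be the set of draws $\mathbf z$ whose proposal has advantage at least $\xi/2$.

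Suppose first that $\mathbf z$ were drawn from $\bar p$. The proposals would then have means $\theta p_i+(1-\theta)\bar p_i$. By convexity of $h^2$ and (1), the product of these means has value within $\sqrt{\theta L}=\xi/4$ of $F_s(\bar p)$. Lemma 1 gives $\bar p(E)\ge\xi/4$.

We now change the measure from $\bar p$ to $p$. Put $\alpha=1/\Lambda\le1$. For $0\le y\le e^\Lambda$,

$$y^{1+\alpha}-1-(1+\alpha)(y-1)\le9(\sqrt y-1)^2.$$

Indeed, for $y\le4$ the left side is at most $(y-1)^2$, because $y^\alpha\le1+\alpha(y-1)$. For $y\ge4$ it is at most $(e-1)y$, while $(\sqrt y-1)^2\ge y/4$.

Taking $y=\bar p_i/p_i$, averaging under $p_i$, and multiplying over agents gives $\mathbb E_p(\bar p/p)^{1+\alpha}\le e^{9L}$. Hölder's inequality then yields $p(E)\ge\bar p(E)^{1+\Lambda}e^{-9L\Lambda}$. ∎

## Appendix D. Analysis of Sketching

### D.1 The Sketch Captures Small Moves

**Lemma 2.** *Fix the outcome $p^1$ of step 1. If $0\le x_u\le\eta/16$ for all pairs and $\|x\|^2\le80L\eta$, then*

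$$\mathbb E\,F_s(p^1_{\hat w})\ge F_s(p^1[x])-\xi/8 .$$

*Proof.* Write $G(x)=F_s(p^1[x])$ and $\Phi(w)=F_s(p^1_w)$, both extended as polynomials. Let $\Phi_D$ be the part of $\Phi$ of degree at most $D$.

**Step 1 (coefficients).** Expand $G(x)=\sum_Ig_Ix^I$, where $I$ ranges over sets of pairs with distinct agents and $x^I=\prod_{u\in I}x_u$. Then

$$g_I=\mathbb E_{p^1}\Big[Q_\pi(s,\cdot)\prod_{u\in I}\psi_u\Big],\qquad \psi_{ia}=\frac{\mathbb 1\{a_i=a\}}{p^1_i(a)}-\frac{\mathbb 1\{a_i=z_i\}}{p^1_i(z_i)} .$$

The functions $\psi_{ia}$ have mean zero. We have $p_i^1(a)\ge\eta/2$ and $p^1_i(z_i)\ge1/2$, so their Gram matrix for a single agent has norm at most $2/\eta+2A\le3/\eta$.

Put $\lambda=\eta/6$. Taking tensor products, the functions $(2\lambda)^{|I|/2}\prod_{u\in I}\psi_u$ have Gram matrix at most the identity. Since $|Q_\pi|\le1$,

$$\sum_Ig_I^2(2\lambda)^{|I|}\le1.\tag{3}$$

For a polynomial $R(w)=\sum_\nu R_\nu w^\nu$, define $\|R\|_\lambda^2=\sum_\nu R_\nu^2\lambda^{|\nu|}$. On $\mathcal W$ we have $w_j^2\le\lambda/2$, so Cauchy–Schwarz gives

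$$|R(w)|\le\|R\|_\lambda\prod_j(1-w_j^2/\lambda)^{-1/2}\le\|R\|_\lambda\, e^{\|w\|^2/\lambda}\le e^{O(L)}\|R\|_\lambda.\tag{4}$$

Let $\mathbb E_u$ average over $j(u)$. The product $\prod_{u\in I}\langle\phi_u,w\rangle$ is obtained from $\prod_{u\in I}w_{j(u)}$ by the orthogonal projection $\prod_{u\in I}(\mathrm{Id}-\mathbb E_u)$. The coefficients of these products are uncorrelated for different $I$. Hence every fixed linear map $\mathcal L$ on polynomials satisfies

$$\mathbb E\|\mathcal L\Phi\|_\lambda^2\le\sum_Ig_I^2\ \mathbb E\Big\|\mathcal L\prod_{u\in I}w_{j(u)}\Big\|_\lambda^2.\tag{5}$$

With (3), this gives $\mathbb E\|\Phi\|_\lambda^2\le1$ and $\mathbb E\|\Phi-\Phi_D\|_\lambda^2\le2^{-D}$.

**Step 2 (uniform estimation).** Let $\tilde\Phi(w)=\mathbb E_c[\Phi(c)\ell_w(c)]$, with $c$ uniform on $\{\pm\tau\}^d$. For a monomial $w^\nu$, let $H$ be the set of $j$ with $\nu_j$ odd. The map $\Phi\mapsto\tilde\Phi$ sends $w^\nu$ to $\tau^{|\nu|-|H|}w^H$ if $|H|\le D$, and to $0$ otherwise.

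This map fixes square-free monomials of degree at most $D$. Because $\tau^2\le\lambda$, it increases the norm of no monomial. Also, $k$ independent cells contain a repeat with probability at most $k^2/(2d)$. By (3) and (5),

$$\mathbb E\|\Phi-\tilde\Phi\|_\lambda^2\le4\max_k2^{-k}\Big(\mathbb 1\{k>D\}+\frac{k^2}{2d}\Big)\le4\big(2^{-D}+1/d\big).$$

Now condition on the cells. Then $\mathbb E[X_l\ell_w(c^l)]=\tilde\Phi(w)$. For $w\in\mathcal W$,

$$\mathbb E\,\ell_w(c)^2\le\sum_{k\le D}\frac{(\|w\|^2/\tau^2)^k}{k!}\le O(L/\eta)^D .$$

Clipping at $\pm d$ therefore introduces a bias of at most $O(L/\eta)^D/d$.

On $[-\tau,\tau]^d\supseteq\mathcal W$, each partial derivative of $\ell_w(c)$ in $w$ is at most $2^d/\tau$ in absolute value. A net of size $e^{O(d^2)}$ thus approximates every $\ell_w$ to within $1/d$. By Hoeffding's inequality on this net, the expected uniform deviation of $\hat\Phi$ from its mean is $O(d^2/\sqrt{N_0}+1/d)=O(d^{-1/2})$.

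Combining these bounds with (4), we obtain

$$\mathbb E\sup_{\mathcal W}|\hat\Phi-\Phi|\le e^{O(L)}\big(2^{-D/2}+d^{-1/2}\big)+O(L/\eta)^D/d.\tag{6}$$

**Step 3 (a vector that represents $x$).** Put $w^*=\sum_ux_u\phi_u$. For $|I|=k$,

$$\mathbb E\prod_{u\in I}\langle\phi_u,w^*\rangle=\sum_{\sigma}\ \prod_{u\in I}x_{\sigma(u)}\ \mathbb E\prod_{u\in I}\langle\phi_u,\phi_{\sigma(u)}\rangle,$$

where $\sigma$ ranges over all maps from $I$ to the set of pairs.

If some $u\in I$ is not in the image of $\sigma$, then the mean-zero vector $\phi_u$ occurs exactly once and the term vanishes. Only permutations of $I$ remain. A cycle of length $l$ contributes $\mathrm{tr}\big((\mathbb E\phi_u\phi_u^\top)^l\big)=(d-1)/d^l$. Summing over permutations gives $b_kx^I$, where

$$b_k=\frac{(d-1)\,d\cdots(d+k-2)}{d^k},\qquad |b_k-1|\le\frac{k^2}d\quad\text{for }k^2\le d .$$

By (3) and Cauchy–Schwarz, $\sum_I|g_I|x^I2^{|I|/2}\le e^{\|x\|^2/(2\lambda)}=e^{O(L)}$. Therefore

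$$|\mathbb E\,\Phi_D(w^*)-G(x)|\le e^{O(L)}\big(2^{-D/2}+D^2/d\big).\tag{7}$$

**Step 4 (this vector is usually feasible).** The entries of $w^*$ always sum to zero. We check the other three constraints of $\mathcal W$.

- We have
$$\|w^*\|^2=(1-1/d)\|x\|^2+\sum_{u\ne u'}x_ux_{u'}\big(\mathbb 1\{j(u)=j(u')\}-1/d\big),$$
which has variance at most $2\|x\|^4/d$. By Chebyshev's inequality, $\Pr(\|w^*\|^2>160L\eta)\le2/d$.
- Independent variables $Y_u\ge0$ satisfy $\Pr\big(\sum(Y_u-\mathbb EY_u)<-\delta\big)\le\exp\big(-\delta^2/(2\sum\mathbb EY_u^2)\big)$. Hence $\Pr(w_j^*<-\delta)\le\exp(-\delta^2d/(160L\eta))\le d^{-2}$.
- The summands of $w_j^*$ are at most $b=\eta/16$, and their total variance is at most $\varsigma=80L\eta/d$. Bennett's inequality gives $\Pr(w_j^*>2b)\le(e\varsigma/(2b^2))^2=O(L^2/(\eta d)^2)$, and $2b=\tau$.

Thus the event $\mathcal Z=\{w^*\notin\mathcal W\}$ has probability $O(L^2/(\eta^2d))$.

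We also need to bound $\Phi_D(w^*)$ on this event. McDiarmid's inequality gives $\Pr(\|w^*\|>(1+t)\|x\|)\le e^{-t^2}$. Consequently, $Y=(1+\|w^*\|^2/\lambda)^D$ satisfies $\mathbb EY^2\le O(LD)^{2D}$. Cauchy–Schwarz gives $|\Phi_D(w^*)|\le\|\Phi\|_\lambda\sqrt Y$, and two further applications give

$$\mathbb E\big[|\Phi_D(w^*)|\mathbb 1_{\mathcal Z}\big]\le\big(\mathbb EY^2\cdot\Pr(\mathcal Z)\big)^{1/4}\le O(LD)^{D/2}\Big(\frac{L^2}{\eta^2d}\Big)^{1/4}.\tag{8}$$

**Step 5 (conclusion).** Since $\Phi\ge0$ on $\mathcal W$,

$$\mathbb E\max_{\mathcal W}\Phi\ \ge\ \mathbb E\,\Phi_D(w^*)-\mathbb E\big[|\Phi_D(w^*)|\mathbb 1_{\mathcal Z}\big]-\mathbb E\sup_{\mathcal W}|\Phi-\Phi_D| .$$

The last term is at most $e^{O(L)}2^{-D/2}$ by Step 1. Moreover, $\Phi(\hat w)\ge\max_{\mathcal W}\Phi-2\sup_{\mathcal W}|\hat\Phi-\Phi|$.

Now substitute (6), (7) and (8). A large $C_1$ makes the terms containing $2^{-D/2}$ sum to at most $\xi/16$. Every remaining error is at most $e^{O(\Gamma)}d^{-1/4}$, with a constant that does not depend on $C_2$. A large $C_2$ makes these sum to at most $\xi/16$ as well. ∎

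### D.2 Proof of Proposition 3

Let $\bar p$ lie in the region and have advantage above $\xi$. For each pair of $p$, put $y_{ia}=\bar p_i(a)-\zeta\ge0$. Since $h^2(p_i,\bar p_i)\ge\sum_{a\ne z_i}y_{ia}^2/(4(\eta+y_{ia}))$,

$$\sum_{y_u>\eta/64}y_u\le260L,\qquad\sum_{y_u\le\eta/64}y_u^2\le5L\eta .$$

**Step 1 (splitting the deviation).** Consider rounding $\bar p$ at level $\zeta$. Agent $i$ selects $a\ne z_i$ with probability at most $2y_{ia}$. Call a pair *heavy* if $y_{ia}>\eta/64$. If an agent's heavy pairs have total selection probability above $1/2$, call all of its pairs heavy. Let $\kappa_i$ be the probability that agent $i$ selects a heavy pair. Then $\sum_i\kappa_i\le1040L$.

Let $K$ be the random set of agents who select a heavy pair. For $i\notin K$, replace the selected vertex by its conditional mean given $i\notin K$. This mean is $p[x^0]_i$, where $x^0_{ia}=0$ on heavy pairs and $x^0_{ia}=y_{ia}/(1-\kappa_i)\le2y_{ia}$ on the others. Thus $x_u^0\le\eta/32$ and $\|x^0\|^2\le20L\eta$.

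The resulting random policy has independent components with means $\bar p_i$, so its expected value is $F_s(\bar p)$. For large $C_1$,

$$\Pr(|K|>D)\le2^{-D}\,\mathbb E\,2^{|K|}\le2^{-D}e^{1040L}\le\xi/8 .$$

Some outcome with $|K|\le D$ therefore has value at least $F_s(\bar p)-\xi/8$. Fix this outcome. Each $\zeta$-vertex is a mixture of $(\zeta-\delta)$-vertices. We can therefore assign $(\zeta-\delta)$-vertices to the agents in $K$ without lowering the value.

**Step 2 (guessing the large moves).** Let $\mathcal E$ be the event that step 1 of the routine gives each agent in $K$ its assigned vertex. Then $\Pr(\mathcal E)\ge\delta^D$.

An agent $i\notin K$ changes its centre with probability $\kappa_i'\le2A\delta\le1/2$. Define $x$ on the pairs of $p^1$ by $x_{ia}=x^0_{ia}/(1-\kappa'_i)$ if $i\notin K$ kept its centre, and $x_{ia}=0$ otherwise. This $x$ always satisfies the hypotheses of Lemma 2.

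Given $\mathcal E$, the policies $p^1[x]_i$ for $i\notin K$ are independent with means $p[x^0]_i$. By Lemma 1,

$$\mathbb E\big[F_s(p^1[x])\mid\mathcal E\big]\ge F_s(\bar p)-\xi/8 .$$

**Step 3 (learning the small moves).** Lemma 2 loses at most another $\xi/8$, and the final rounding preserves the expected value. Hence

$$\mathbb E[F_s(p')\mid\mathcal E]\ge F_s(\bar p)-\xi/4\ge V_\pi(s)+3\xi/4 .$$

Lemma 1 now gives power $\delta^D\xi/4$. ∎

## Appendix E. Proof of Theorem 4

Let $\varepsilon\le1/100$. Fix integers $1\le\kappa\le k$ such that $t=\kappa/k$ satisfies $t^k\ge5\sqrt\varepsilon$. Take $n=\lfloor\kappa/\sqrt\varepsilon\rfloor$ agents, so that $n\ge0.9\kappa/\sqrt\varepsilon\ge k$. The actions are $0,\dots,A-1$, and $|\mathbf a|$ is the number of non-zero entries of $\mathbf a$.

Choose uniformly a set $K$ of $k$ agents and a vector $\mathbf b\in\{1,\dots,A-1\}^K$. The reward is

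$$r(\mathbf a)=\frac12\Big(1-\frac{|\mathbf a|}n\Big)+\frac12\,\mathbb 1\{\mathbf a_K=\mathbf b,\ |\mathbf a|\le7k\}.$$

We call the second term the *bonus*.

**Step 1 (stable policies earn the bonus).** Let $p$ be $\zeta$-soft, with $(A-1)\zeta\le\min(\varepsilon,1/(10k))$. Consider two deviations.

1. The $\kappa$ agents most likely to play a non-zero action move to the $\zeta$-vertex with centre $0$.
2. Each $i\in K$ moves a fraction $t$ of the way to the $\zeta$-vertex with centre $b_i$.

Both are $\zeta$-soft and have $\sum_ih^2\le2\kappa$. We claim that if neither gains more than $\varepsilon$, then $p$ earns the bonus with probability at least $\varepsilon$.

Suppose not. Then any deviation loses at most $\varepsilon/2$ of expected bonus. Write $f_i=1-p_i(0)$. The first deviation shows that the sum of $f_i-\varepsilon$ over its $\kappa$ agents is at most $3\varepsilon n$. Hence

$$\mathbb E|\mathbf a|\le\varepsilon n+3\varepsilon n^2/\kappa\le3.1k .$$

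By Markov's inequality, with probability at least $0.48$, at most $6k$ agents outside $K$ play a non-zero action. Under the second deviation, the independent event $\mathbf a_K=\mathbf b$ has probability at least $0.9t^k$. That deviation therefore gains at least

$$0.21\,t^k-\frac\varepsilon2-\frac\kappa{2n}\ \ge\ (1.05-0.05-0.56)\sqrt\varepsilon\ >\ \varepsilon,$$

which is a contradiction.

**Step 2 (the bonus is hard to find).** Over the choice of $(K,\mathbf b)$, a fixed joint action earns the bonus with probability at most

$$\Big(\frac{7k}{n(A-1)}\Big)^k\le\omega:=\Big(\frac{8\sqrt\varepsilon}{t(A-1)}\Big)^k .$$

Fix the learner's coins and run it for $N$ rollouts on the game without the bonus. Its run on the true game is identical unless one of these $N$ actions earns the bonus. That has probability at most $N\omega$.

The output of the bonus-free run is independent of $(K,\mathbf b)$. By Markov's inequality, the chance that this output has bonus probability at least $\varepsilon$ is at most $\omega/\varepsilon$. Success with probability $1/2$ therefore requires

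$$N\ge\frac1{2\omega}-\frac1\varepsilon.\tag{9}$$

**Step 3 (choice of parameters).** For part (a), take $\kappa=k$ and $\zeta=0$. Both deviations then involve $k$ agents, and (9) is the stated bound.

For part (b), both deviations lie in the trust region whenever $2\kappa\le L$. We use two choices, each with $k\le1/(10\varepsilon)$.

- The choice $\kappa=k=\lfloor L/2\rfloor$ gives $1/\omega=e^{\Omega(L\log(1/\varepsilon))}$.
- The choice $\kappa=1$ and $k=\lfloor\log(1/\varepsilon)/(4\log\log(1/\varepsilon))\rfloor$ has $t\ge t^k\ge\varepsilon^{1/4}\ge5\sqrt\varepsilon$ for small $\varepsilon$. It gives $1/\omega=e^{\Omega(k\log(1/\varepsilon))}$.

The larger of these two quantities dominates $1/\varepsilon$ for small $\varepsilon$. Substituting it into (9) proves part (b). ∎
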